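\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Samples Does It Take to Learn a Policy\\ in Convex Stochastic Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single decision with a convex Lipschitz cost can be learned from $O(\epsilon^{-2})$ samples in any dimension, by regularized empirical risk minimization. We study the same question for a \emph{policy} that makes $T$ decisions while observing exogenous noise of unknown law. The benchmark is the best of all measurable policies. We first show that regularization does not solve this problem. With $n$ sample paths and independent stages, optimally regularized empirical dynamic programming has worst-case excess risk $\Theta(LD\,n^{-1/2^T})$, where $L$ is the Lipschitz constant of the total cost and $D$ is the radius of the set of decision sequences. Its sample complexity is thus doubly exponential in $T$. We then show that a gradient method that \emph{splices} each sample path onto every history has excess risk $LD/\sqrt n$, with no further dependence on the horizon, the dimension or the noise space. For noise with $s$ observed Markov regimes the rate is $LD\sqrt{s/n}$, which is minimax optimal. Finally, we consider linear systems with contraction time $\tau$, convex costs and observed i.i.d.\ noise. Their minimax regret against the optimal nonlinear controller is $\Theta(\tau^{3/2}\sqrt T)$, with no dependence on the dimension.
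\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential decision problems take the form
\begin{equation}\label{eq:problem}
\min_{\pi}\ \E_{\xi\sim P}\,f\big(\pi_1,\ \pi_2(\xi_1),\ \dots,\ \pi_T(\xi_1,\dots,\xi_{T-1});\ \xi\big),
\end{equation}
where $f$ is convex in the decisions and the noise $\xi=(\xi_1,\dots,\xi_T)$ is not affected by them. Examples include inventory management \citep{levi}, multistage stochastic programming \citep{shapironem}, and the control of linear systems with convex costs. In reinforcement learning, such models are called Markov decision processes with exogenous inputs \citep{sinclair}. The function $f$ is known, while $P$ is available only through $n$ recorded noise paths.

For $T=1$, this is stochastic convex optimization, whose statistical theory is well developed. Empirical risk minimization can need a number of samples proportional to the dimension \citep{feldman,carmon}. A quadratic regularizer makes it stable and gives the optimal rate $n^{-1/2}$ in every dimension \citep{bousquet,sssss}.

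Much less is known for $T>1$. A policy must act on histories that never occur in the data, and the class of all policies has no uniform convergence. If the stages can be arbitrarily dependent, learning is impossible, because the case $T=2$ contains supervised learning with an unrestricted hypothesis class. The usual model therefore takes the stages to be independent, or modulated by a finite Markov chain. Even then, the general bounds we know of grow with the dimension, grow with the support of the noise, or are exponential in $T$ or $1/\epsilon$. Many of them cover only the first decision. This leaves the following question:
\begin{center}
{\it Can a whole policy be learned from as few samples as a single convex decision?}
\end{center}
We show that it can, and that the direct extension of the one-stage method falls very far short.

\paragraph{Contributions.} First, we determine the worst-case excess risk of regularized empirical dynamic programming up to universal constants. It is $LD\,n^{-1/2^T}$ (Theorems \ref{thm:rdp-lower} and \ref{thm:rdp-upper}). Each stage costs one square root, and $\lceil\log_2\log_2n\rceil$ stages suffice to make the error a constant fraction of $LD$. Second, we prove that spliced gradient descent has excess risk $LD\sqrt{s/n}$ when the noise has $s$ regimes, where $s=1$ means independent stages. We give a tail bound that is also free of $T$, and a matching minimax lower bound (Theorems \ref{thm:main} and \ref{thm:minimax}). Third, we determine the minimax excess cost of convex control of contracting linear systems, as a function of the horizon, the contraction time and the amount of prior data (Theorem \ref{thm:control}). These are results about sample complexity. We do not claim a running time polynomial in both $n$ and $T$.

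\begin{table}[t]
\centering\small
\begin{tabular}{|P{4.7cm}|P{4.2cm}|P{2.3cm}|P{3.8cm}|}
\hline
Reference & Noise & Output & Samples\\ \hline
\citet{sssss} & $T=1$ & decision & $O(\epsilon^{-2})$\\ \hline
\citet{shapiro} & independent, $T$ fixed & first decision & $\tilde O(d\,\epsilon^{-2})$ per stage\\ \hline
\citet{lanzhou} & conditional sampling & first decision & $\epsilon^{-O(T)}$\\ \hline
\citet{guo} & independent, $k$ values & policy & $O(Tk\,\epsilon^{-2})$ paths\\ \hline
RDP (Theorems \ref{thm:rdp-lower}, \ref{thm:rdp-upper}) & independent & policy & $(\Theta(1)/\epsilon)^{2^T}$ paths\\ \hline
SpGD (Theorems \ref{thm:main}, \ref{thm:minimax}) & independent & policy & $\Theta(\epsilon^{-2})$ paths\\ \hline
SpGD (Theorems \ref{thm:main}, \ref{thm:minimax}) & $s$ regimes & policy & $\Theta(s\,\epsilon^{-2})$ paths\\ \hline
\end{tabular}
\caption{Samples for excess risk $\epsilon$, with scale parameters such as $L$ and $D$ treated as constants. Here $d$ is the dimension, RDP is regularized dynamic programming, and SpGD is spliced gradient descent. The bound of \citet{guo} needs bounded costs but not convexity.}
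\end{table}

\subsection{Related work}

\paragraph{Sampling methods for multistage problems.} The classical bounds for sample average approximation use covering numbers \citep{shapironem,shapiro}. \citet{liutong} remove the metric entropy from such bounds for one stage. \citet{lanzhou} give a stochastic approximation method with mild dependence on the dimension and exponential dependence on $T$. \citet{park} obtain dimension-dependent bounds that are polynomial in $T$ for continuous-state Markov noise. For general costs there are bounds in terms of the support of the noise \citep{guo,wan}. Horizon-free bounds are known for particular scalar problems, such as posted pricing for welfare \citep{jin}.

\paragraph{Gradient methods over policies.} Running one online learner at every state or history goes back to \citet{evendar} and \citet{cfr}. The works closest to our algorithm are \citet{zhangjaillet} and \citet{cetin}. They run stochastic gradient methods over nonanticipative policies and evaluate the iterates only where they are needed. They allow general dependence between stages, and they query a conditional simulator a number of times that is exponential in $1/\epsilon$. We use the same kind of update, but we have no simulator. What we add is that one recorded path can serve all histories in its regime at all stages, and that the resulting rate is optimal. Reuse of noise paths also appears in \citet{pegasus}, whose bounds depend on the capacity of the policy class.

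\paragraph{Stability and overfitting.} Our upper bound for dynamic programming uses the stability argument of \citet{bousquet}. It also uses a technique of \citet{ozdaglar}, who pass stability through an approximate best response in a minimax problem at the price of a square root. We apply a nonsmooth form of that step at every stage. Our lower bound uses the packing functions of \citet{feldman}. One-stage instances in which the sample steers a unique empirical minimizer to a point that overfits are given by \citet{burla}. The new part of our instance is a chain that amplifies the dependence on the sample only along unseen histories.

\paragraph{Online control.} Regret of order $\sqrt T$ against the best \emph{linear} controller is known for convex costs, even with adversarial disturbances \citep{agarwal} or unknown dynamics \citep{cassel}. Section \ref{sec:control} assumes a known model with observed i.i.d.\ noise of unknown law, and competes with all controllers.

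\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

At stage $t$, the learner has seen $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$. It chooses $x_t\in X_t$ and then observes $\xi_t$. The noise takes values in arbitrary standard Borel spaces, and all given maps are measurable. Norms are Euclidean, and $X=X_1\times\dots\times X_T$.

\begin{Assumption}\label{ass:convex}
Each $X_t\subset\R^{d_t}$ is compact and convex and contains $0$. The radii $D_t=\max_{u\in X_t}\|u\|$ satisfy $\sum_tD_t^2\le D^2$. For every $\xi$, the function $f(\cdot\,;\xi)$ is convex, and at each $x\in X$ it has a subgradient $g(x;\xi)=(g_1,\dots,g_T)(x;\xi)$ of norm at most $L$.
\end{Assumption}

This assumption holds throughout Sections \ref{sec:prelim} and \ref{sec:main}. Subtracting $f(0;\xi)$ from the cost changes none of our algorithms or comparisons, so we take $f(0;\xi)=0$. In particular, $f$ is bounded.

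\begin{Definition}[Policy and excess risk]
A \textbf{policy} is a sequence of measurable maps $\pi_t:\xi_{<t}\mapsto x_t\in X_t$. We write $\pi(\xi)\in X$ for its decisions along the path $\xi$. Its \textbf{risk} and \textbf{excess risk} are
\[
R(\pi)=\E_{\xi\sim P}f(\pi(\xi);\xi),\qquad \Delta(\pi)=R(\pi)-\inf_{\pi'}R(\pi'),
\]
where the infimum is over all policies.
\end{Definition}

We always have $0\le\Delta(\pi)\le2LD$. A learner receives independent paths $S=(\xi^1,\dots,\xi^n)$ from $P$ and returns a policy. We allow the following dependence between stages.

\begin{Assumption}[$s$ regimes]\label{ass:regime}
There are known maps $\rho_t$ that define regimes $r_1=1$ and $r_{t+1}=\rho_t(r_t,\xi_t)\in\{1,\dots,s\}$. For every $t$, the past $\xi_{<t}$ and the future $\xi_{\ge t}$ are conditionally independent given $r_t$.
\end{Assumption}

We write $r_t(h)$ for the regime reached at stage $t$ along a history or path $h$. The case $s=1$ says that the stages are independent, with possibly different laws. General $s$ covers noise modulated by an observed Markov chain whose transition and emission laws are unknown.

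\subsection{Regularization and dynamic programming}

For independent stages, the standard approach replaces the law of each $\xi_t$ by its empirical law and solves the Bellman equations. We add the regularizer that makes this approach optimal when $T=1$.

\begin{Definition}[Regularized dynamic programming, RDP]
Fix $\lambda\ge0$ and set $V_{T+1}=f$. For earlier decisions $y$ and any history $h$ of length $t-1$, let
\begin{equation}\label{eq:dp}
V_t(y;h)=\min_{u\in X_t}\Big\{\frac\lambda2\|u\|^2+\frac1n\sum_{i=1}^nV_{t+1}\big((y,u);(h,\xi^i_t)\big)\Big\},
\end{equation}
and let $\mu_t(y;h)$ be a minimizer. The policy $\hat\pi_\lambda$ plays $x_t=\mu_t(x_{<t};\xi_{<t})$.
\end{Definition}

Equivalently, RDP solves the remaining regularized empirical problem again after each observation. Averaging and partial minimization over a fixed convex set preserve convexity and Lipschitz constants. Hence every $V_t(\cdot\,;h)$ is convex and $L$-Lipschitz.

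\section{Splicing: Learning a Policy at the One-Stage Rate}\label{sec:main}

We begin with an example on which RDP fails, and show that no example is worse. We then give a learner that avoids the failure. The longer proofs are in the appendix.

\subsection{Regularization can fail for multistage learners}

Define
\[
\alpha_t=n^{-2^{1-t}},\qquad \zeta=n^{-2^{-T}},
\]
so that $\alpha_1=1/n$, $\alpha_{t+1}=\sqrt{\alpha_t}$ and $\alpha_T=\zeta^2$.

\begin{Example}[An amplifying chain]\label{ex:chain}
Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[M]$, where $M=8Tn^2$. Let $\mathcal U$ be the family of sets $U\subset[T]\times[M]$ with exactly $n$ elements in each of the $T$ rows. Choose unit vectors $v_U\in\R^{d_0}$, with $d_0=\lceil16nT\ln M\rceil$, such that $\ip{v_U}{v_{U'}}\le1/2$ for $U\ne U'$. Set
\[
w_t=2^{t-T},\qquad m_t=\frac{w_t\alpha_t}{8\zeta},\qquad \theta_t=\frac{m_t}{2m_{t+1}}.
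\]
The first decision is $x_1=(b,a,u_1)$, where $b\in[0,1]$ and
\[
(a,u_1)\in\operatorname{conv}\big(\{0\}\cup\{m_1(\one_U,v_U):U\in\mathcal U\}\big)\subset\R^{[T]\times[M]}\times\R^{d_0}.
\]
For $t\ge2$, the decision $x_t=u_t$ lies in the ball of radius $m_t$ in $\R^{d_0}$. With $u_{T+1}=0$, the cost is
\begin{align*}
f(x;\xi)&=-\frac\zeta2\,b-w_1\sum_{t=1}^Ta(t,\xi_t)+\sum_{t=1}^Tw_tH_t(u_t-\theta_tu_{t+1};\xi_t),\\
H_t(u;j)&=\max\Big\{0,\ \max_{U\in\mathcal U:\,(t,j)\notin U}\ip{v_U}{u}-\frac{m_t}2\Big\}.
\end{align*}
\end{Example}

The coordinate $b$ penalizes a large $\lambda$. For a small $\lambda$, the linear term in $a$ makes RDP write a faint copy of its sample into $u_1$. On sampled noise this copy is harmless, so the empirical model predicts that it will never cost anything. On fresh noise it activates $H_1$. RDP cancels that cost by writing a larger copy into $u_2$, which it again predicts to be harmless. This repeats until the last stage, where the cost can no longer be cancelled.

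\begin{Theorem}\label{thm:rdp-lower}
For all $n,T\ge1$ and $L,D>0$, a rescaling of Example \ref{ex:chain} satisfies Assumption \ref{ass:convex}, has independent stages, and has dimension polynomial in $n$ and $T$. With probability at least $15/16$ over $S$, simultaneously for all $\lambda\ge0$ and all choices of minimizers,
\[
\Delta(\hat\pi_\lambda)\ge\frac{LD}{256}\;n^{-1/2^T}.
\]
\end{Theorem}

Since the bound holds for all $\lambda$ at once, tuning $\lambda$ on validation data does not help.

\subsection{How stability decays across stages}

The next lemma separates two ways in which a decision depends on the sample. The direct dependence is as small as it is for one stage. The dependence through earlier decisions is only H\"older continuous.

\begin{Lemma}\label{lem:stab}
Let $\lambda>0$.
\begin{enumerate}
\item For all $y,y',h$, we have $\|\mu_t(y;h)-\mu_t(y';h)\|^2\le(2L/\lambda)\|y-y'\|$.
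\item Let $\mu'$ be computed from a sample that differs from $S$ in the single entry $\xi_j^i$. For all $t\le j$ and all $y,h$, we have $\|\mu_t(y;h)-\mu'_t(y;h)\|\le2L/(\lambda n)$.
\end{enumerate}
\end{Lemma}

Iterating these bounds along a fresh path gives the exponent of Theorem \ref{thm:rdp-lower}.

\begin{Theorem}\label{thm:rdp-upper}
Suppose that the stages are independent, and let $\lambda=5L\zeta/D$. Then
\[
\E_S\,\Delta(\hat\pi_\lambda)\le6LD\;n^{-1/2^T}.
\]
\end{Theorem}

RDP therefore has a dimension-free guarantee, but its worst-case sample complexity is $(\Theta(LD/\epsilon))^{2^T}$.

\subsection{Spliced gradient descent}

RDP evaluates a sample at decisions that were fitted to that same sample. Our learner evaluates each path only at a policy computed from earlier paths. To update the decision at a history $h$, it continues $h$ with the remainder of the new path.

\begin{Definition}[Spliced gradient descent, SpGD]
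Start from $\pi^1=0$. In round $k=1,\dots,n$, for every stage $t$ and every history $h$ of length $t-1$, form the path $\omega=(h,\xi^k_{\ge t})$ and set
\[
\pi_t^{k+1}(h)=
\begin{cases}
\operatorname{Proj}_{X_t}\big(\pi^k_t(h)-\eta\,g_t(\pi^k(\omega);\omega)\big)&\text{if }r_t(h)=r_t(\xi^k),\\
\pi^k_t(h)&\text{otherwise.}
\end{cases}
\]
The output is $\bar\pi=\frac1n\sum_{k=1}^n\pi^k$.
\end{Definition}

Each $\pi^k$ is a policy, because its value at $h$ depends only on $h$ and the data. The algorithm does not need the probabilities of the regimes.

\begin{Theorem}\label{thm:main}
Suppose that Assumption \ref{ass:regime} holds with $s\le n$, and let $\eta=(D/L)\sqrt{s/n}$. Then
\[
\E_S\,\Delta(\bar\pi)\le LD\sqrt{\frac sn}.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta(\bar\pi)\le LD\bigg(\sqrt{\frac sn}+8\sqrt{\frac{\ln(1/\delta)}n}\bigg).
\]
\end{Theorem}

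The $T$ blocks of one update come from subgradients at $T$ different spliced paths, so their joint norm can exceed $L$. No factor of $T$ is lost because, after averaging over histories, splicing at stage $t$ is a conditional expectation. The conditioning $\sigma$-fields decrease with $t$, which gives the tail bound.

\begin{Theorem}\label{thm:minimax}
Let $s\le n$, and suppose that $T\ge2$ or $s=1$. There are $X$ and $f$ satisfying Assumption \ref{ass:convex}, and regime maps $\rho_t$, with the following property. Every learner has expected excess risk at least $\frac18LD\sqrt{s/n}$ under some $P$ satisfying Assumption \ref{ass:regime}.
\end{Theorem}

\begin{Remark}[Evaluating the policy]
The policy $\bar\pi$ is stored as the sample itself and evaluated recursively. Give the test path the index $n+1$. Every spliced path in the recursion takes its stage-$t$ entry from a path of index $i_t$, with $i_1\ge\dots\ge i_T$. Its subgradient is needed only in round $i_T$. One episode thus uses at most $\binom{n+T}{T}$ subgradients. For comparison, the empirical scenario tree has $n^T$ leaves.
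\end{Remark}

\subsection{Coupled constraints}

Suppose that the decisions must also lie in a nonempty closed convex set $F(\xi)\subseteq X$. Call $\Phi(x,\xi)\in F(\xi)$ a \emph{$\kappa$-repair} if its $t$-th block depends only on $(x_{\le t},\xi_{<t})$ and
\[
\|\Phi(x,\xi)-x\|\le\kappa\operatorname{dist}(x,F(\xi))\qquad\text{for all }x\in X.
\]

\begin{Corollary}
Under the assumptions of Theorem \ref{thm:main}, and given a $\kappa$-repair, one can learn a policy that is feasible on every path. Its expected risk exceeds that of any feasible policy by at most $(1+\kappa)LD\sqrt{s/n}$.
\end{Corollary}
\begin{proof}
Run SpGD on the convex, $(1+\kappa)L$-Lipschitz cost $\tilde f=f+\kappa L\operatorname{dist}(\cdot,F(\xi))$, and play $\Phi(\bar\pi(\xi),\xi)$. We have $f(\Phi(x,\xi);\xi)\le\tilde f(x;\xi)$ everywhere and $\tilde f=f$ on $F(\xi)$. Now apply Theorem \ref{thm:main}.
\end{proof}

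For example, let the constraints be $x_t\in F_t(x_{t-1},\xi_{<t})\subseteq X_t$. Suppose that, as a map of $x_{t-1}$, each $F_t$ has nonempty values and a closed convex graph, and is $1$-Lipschitz in Hausdorff distance. Then projecting stage by stage is a $2T$-repair. Indeed, for any feasible $y$,
\[
\|\Phi_t-x_t\|\le\|x_t-y_t\|+\|x_{t-1}-y_{t-1}\|+\|\Phi_{t-1}-x_{t-1}\|,
\]
so $\|\Phi_t-x_t\|\le2\sqrt T\|x-y\|$ for every $t$.

\section{Competing with Nonlinear Controllers}\label{sec:control}

We now consider the system
\[
z_1=0,\qquad z_{t+1}=A(\xi_t)z_t+B(\xi_t)x_t+e(\xi_t),\qquad f(x;\xi)=\sum_{t=1}^Tc(z_t,x_t;\xi_t).
\]

\begin{Assumption}\label{ass:control}
The $\xi_t$ are i.i.d.\ with unknown law, and $\xi_t$ is observed after $x_t$ is chosen. The maps $A,B,e,c$ are known. For an integer $\tau\ge2$, we have $\|A\|\le1-1/\tau$, $\|B\|\le1$ and $\|e\|\le1$ everywhere. The actions lie in a compact convex subset of the unit ball that contains $0$. The cost $c$ is convex and $1$-Lipschitz in $(z,x)$, with $c(0,0;\cdot)=0$.
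\end{Assumption}

The optimal controller is in general nonlinear. Since the influence of an action fades, SpGD does not need a whole path in each round. A block of about $\tau$ samples can be spliced in at every stage at once. With a random block length, as in the randomized truncation of \citet{rhee}, the updates remain unbiased.

\begin{Lemma}\label{lem:batch}
Under Assumption \ref{ass:control}, for every horizon $\ell$, there is a randomized learner that uses $N\ge1$ noise samples and has expected excess risk at most $8\ell\tau^{3/2}/\sqrt N$.
\end{Lemma}

A controller can also learn from the noise that it sees while acting. The next theorem accounts for both sources of data.

\begin{Theorem}\label{thm:control}
Let $T\ge2\tau$, and suppose that $N\ge0$ noise samples are given in advance. The minimax expected excess risk over all systems satisfying Assumption \ref{ass:control} is
\[
\Theta\bigg(\frac{\tau^{3/2}\,T}{\sqrt{N+T}}\bigg),
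\]
with universal constants. The upper bound holds in every dimension. The lower bound holds with two states and a scalar action.
\end{Theorem}

For $N=0$, this is regret $\Theta(\tau^{3/2}\sqrt T)$ on a single trajectory, against the best controller that knows the law of the noise. The noise need not have a density, and the optimal policy need not be continuous.

\section{Conclusions}

With independent stages, learning a policy for a convex problem takes as many sample paths as learning one decision of the same scale. With $s$ regimes it takes $s$ times as many. Regularized dynamic programming does not achieve this, since its exponent halves with each stage. Two questions remain. One is to identify classes of costs for which an optimal learner can be evaluated in polynomial time. The other is to find the best dependence on $\kappa$ under coupled constraints.

\appendix

\section{Analysis of Example \ref{ex:chain}}

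This section proves Theorem \ref{thm:rdp-lower}.

\paragraph{Step 1: the parameters.} Draw the $v_U$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-d_0/8}\le M^{-2nT}$. There are fewer than $M^{2nT}$ pairs, so suitable vectors exist.

The definitions give
\begin{equation}\label{eq:params}
m_{t+1}\ge2m_t,\qquad m_T=\frac\zeta8,\qquad \zeta m_1=\frac{w_1}{8n},\qquad w_t\theta_t=\zeta m_{t+1}.
\end{equation}
The last identity follows from $2\zeta m_{t+1}^2=w_t^2\alpha_t/(8\zeta)=w_tm_t$.

Each $H_t$ is convex, nonnegative and $1$-Lipschitz, and $\theta_t\le1/4$. So $f$ is convex, with Lipschitz constant at most
\[
\frac12+w_1\sqrt T+\sqrt{17/16}\,\sum_{t=1}^Tw_t\le4.
\]
Since $n\zeta^2\ge1$ and $w_1^2T\le1$, the squared radius of $X$ is at most
\[
1+m_1^2nT+\sum_{t=1}^Tm_t^2\le1+\frac1{64}+\frac1{48}\le4.
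\]
We will prove that the excess risk is at least $\zeta/32$. To obtain the theorem, replace $X$ by $(D/2)X$ and $f$ by $(LD/8)f(2x/D;\xi)$. This multiplies all risks by $LD/8$ and only rescales $\lambda$.

\paragraph{Step 2: large $\lambda$.} The coordinate $b$ is separate from the others in the cost, the constraints and the regularizer. If $\lambda>\zeta$, RDP chooses $b=\zeta/(2\lambda)<1/2$. Changing $b$ to $1$ lowers the risk by at least $\zeta/4$, whatever the sample. From now on, let $0\le\lambda\le\zeta$.

\paragraph{Step 3: the predicted future cost.} Let $U_S=\{(t,\xi_t^i):t\le T,\ i\le n\}$. With probability at least $1-Tn^2/(2M)=15/16$, no stage has a repeated sample, so $U_S\in\mathcal U$. Fix such a sample and write $v=v_{U_S}$. Define
\begin{align*}
C_T(u)&=\frac1n\sum_iw_TH_T(u;\xi_T^i),\\
C_t(u)&=\frac1n\sum_i\ \min_{\|u'\|\le m_{t+1}}\Big\{w_tH_t(u-\theta_tu';\xi^i_t)+\frac\lambda2\|u'\|^2+C_{t+1}(u')\Big\},\qquad t<T.
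\end{align*}
These functions are nonnegative. We claim that
\begin{equation}\label{eq:free}
C_t(\beta v)=0\qquad\text{for }0\le\beta\le m_t.
\end{equation}
Every $U$ that omits $(t,\xi_t^i)$ differs from $U_S$, so $\ip{v_U}{\beta v}\le m_t/2$. Hence $H_t(\beta v;\xi_t^i)=0$. The claim follows by backward induction, taking $u'=0$.

\paragraph{Step 4: the first decision.} By \eqref{eq:dp}, RDP chooses $p=(a,u_1)$ to minimize $\varphi(p)+C_1(u_1)$, where
\[
\varphi(p)=\frac\lambda2\|p\|^2-\frac{w_1}n\ip{a}{\one_{U_S}}.
\]
Let $p_S=m_1(\one_{U_S},v)$, and let $p$ be any other point among those that generate the polytope. Put $k=|U_S\setminus U|$ if $p=m_1(\one_U,v_U)$, and $k=nT$ if $p=0$. In both cases $k\ge1$ and $\ip{p_S}{p_S-p}\le m_1^2(k+2)\le3m_1^2k$. By \eqref{eq:params},
\[
\ip{\nabla\varphi(p_S)}{p-p_S}\ge m_1k\Big(\frac{w_1}n-3\lambda m_1\Big)>0.
\]
So $p_S$ is the unique minimizer of the convex function $\varphi$ on the polytope. It also minimizes $C_1$, by \eqref{eq:free}. Thus RDP plays $a=m_1\one_{U_S}$ and $u_1=m_1v$.

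\paragraph{Step 5: amplification.} Suppose that $t<T$, that $u_t=m_tv$, and that the test noise satisfies $(t,\xi_t)\notin U_S$. The next decision minimizes
\[
w_tH_t(m_tv-\theta_tu';\xi_t)+\frac\lambda2\|u'\|^2+C_{t+1}(u')
\]
over $\|u'\|\le m_{t+1}$. Let $\beta=\ip{v}{u'}\le m_{t+1}$. Taking $U=U_S$ in the definition of $H_t$ shows that this objective is at least
\[
\psi(\beta)=w_t\Big(\frac{m_t}2-\theta_t\beta\Big)+\frac\lambda2\beta^2.
\]
By \eqref{eq:params}, $\psi'(\beta)=\lambda\beta-\zeta m_{t+1}<0$ for all $\beta<m_{t+1}$. The only feasible point with $\beta=m_{t+1}$ is $u'=m_{t+1}v$. At that point, $H_t(m_tv/2;\xi_t)=0$ and $C_{t+1}(u')=0$, so the objective equals $\psi(m_{t+1})$. The unique minimizer is therefore $u_{t+1}=m_{t+1}v$.

\paragraph{Step 6: the risk.} A fresh path avoids $U_S$ at every stage with probability at least $1-Tn/M\ge7/8$. On this event $u_T=m_Tv$, and the last term of the cost is at least $m_T/2=\zeta/16$. All the terms $H_t$ are nonnegative on every path. The linear term in $a$ has mean $-w_1m_1Tn/M\ge-\zeta/64$. Comparing with the policy that keeps $b$ and sets all other coordinates to zero, we get
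\[
\Delta(\hat\pi_\lambda)\ge\frac78\cdot\frac\zeta{16}-\frac\zeta{64}\ge\frac\zeta{32}.
\]
This proves Theorem \ref{thm:rdp-lower}.\hfill\qed

\begin{Remark}
Using a separate $\lambda_t$ at each stage does not improve the exponent. Replace $b$ by one coordinate $b_t\in[0,T^{-1/2}]$ per stage, with cost $-\zeta b_t/(2\sqrt T)$. The bounds of Step 1 are unchanged. If some $\lambda_t>\zeta$, Step 2 gives excess risk at least $\zeta/(4T)$. Otherwise Steps 3--6 apply, with each stage using its own $\lambda_t$.
\end{Remark}

\section{Proofs in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:stab}}

Let $J,J'$ be $\lambda$-strongly convex on the same convex set, with minimizers $z,z'$. Adding their quadratic growth inequalities gives
\begin{equation}\label{eq:growth}
\lambda\|z-z'\|^2\le(J-J')(z')-(J-J')(z).
\end{equation}
For the first part, take the objectives of \eqref{eq:dp} at $y$ and at $y'$. They differ by at most $L\|y-y'\|$ everywhere, so the right side of \eqref{eq:growth} is at most $2L\|y-y'\|$.

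For the second part, let $I=(I_t,\dots,I_j)$ be independent uniform indices in $[n]$. A \emph{plan} $z$ consists of maps $z_l:[n]^{l-t}\to X_l$ for $l=t,\dots,j$. Write
\[
z(I)=\big(z_t,\ z_{t+1}(I_t),\ \dots,\ z_j(I_t,\dots,I_{j-1})\big),\qquad \|z\|^2=\E_I\|z(I)\|^2.
\]
In this norm, the function
\[
J(z)=\frac\lambda2\|z\|^2+\E_IV_{j+1}\big((y,z(I));(h,\xi_t^{I_t},\dots,\xi_j^{I_j})\big)
\]
is $\lambda$-strongly convex. Minimizing successively over $z_j,\dots,z_t$ reproduces \eqref{eq:dp}. Hence the minimizer has $z_t=\mu_t(y;h)$.

Define $J'$ in the same way from the modified sample. The function $V_{j+1}$ uses only the samples of stages after $j$, so it is unchanged. The integrands of $J$ and $J'$ differ only when $I_j=i$, and $z(I)$ does not depend on $I_j$. Therefore $J-J'$ is $(2L/n)$-Lipschitz. By \eqref{eq:growth}, $\|z_t-z'_t\|\le\|z-z'\|\le2L/(\lambda n)$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:rdp-upper}}

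If $\alpha_T>2/5$, then $6\zeta>2$ and the bound is trivial. Assume that $\alpha_T\le2/5$.

\paragraph{Step 1: stability along any path.} Change one sample entry at stage $j$. Let $x$ and $x'$ be the decisions of the two resulting policies along a common path, and put $\sigma_t=\lambda\|x_{\le t}-x'_{\le t}\|/(2L)$. Lemma \ref{lem:stab} gives
\[
\sigma_0=0,\qquad \sigma_t\le\sigma_{t-1}+\frac1n+\sqrt{\sigma_{t-1}}\qquad(t\le j).
\]
We claim that $\sigma_t\le4\alpha_t$. This holds for $t=1$. If it holds for $t-1$, then $\sigma_t\le5\alpha_t^2+2\alpha_t\le4\alpha_t$, because $1/n\le\alpha_{t-1}=\alpha_t^2$ and $\alpha_t\le2/5$. In particular,
\begin{equation}\label{eq:pathstab}
\|x_{\le j}-x'_{\le j}\|\le8L\alpha_j/\lambda.
\end{equation}

\paragraph{Step 2: generalization.} Let $\xi$ be a fresh path and $x=\hat\pi_\lambda(\xi)$. Telescoping the values $V_t(x_{<t};\xi_{<t})$ and dropping the regularizers gives
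\[
f(x;\xi)-V_1\le\sum_{j=1}^T\frac1n\sum_{i=1}^n\Big[V_{j+1}\big(x_{\le j};(\xi_{<j},\xi_j)\big)-V_{j+1}\big(x_{\le j};(\xi_{<j},\xi_j^i)\big)\Big].
\]
Since the stages are independent, exchanging $\xi_j$ with $\xi_j^i$ preserves the joint law. The exchange leaves the function $V_{j+1}$ unchanged and replaces $x_{\le j}$ by $x'_{\le j}$. So the first term in the bracket has the same mean as $V_{j+1}(x'_{\le j};(\xi_{<j},\xi_j^i))$. By \eqref{eq:pathstab}, the mean of the bracket is at most $8L^2\alpha_j/\lambda$. We also have $\sum_{j\le T}\alpha_j\le\alpha_T/(1-\alpha_T)\le5\zeta^2/3$.

Each path $(\xi_1^{i_1},\dots,\xi_T^{i_T})$ of the empirical tree has law $P$. Evaluating a fixed policy $\pi$ on this tree gives $\E V_1\le R(\pi)+\lambda D^2/2$. Taking the infimum over $\pi$,
\[
\E\Delta(\hat\pi_\lambda)\le\frac{\lambda D^2}2+\frac{40L^2\zeta^2}{3\lambda}=\Big(\frac52+\frac83\Big)LD\zeta\le6LD\zeta.
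\]
This is the claimed bound.\hfill\qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal G_t$ be the $\sigma$-field generated by $(r_t,\xi_{\ge t})$. Since $r_{t+1}=\rho_t(r_t,\xi_t)$, we have $\mathcal G_1\supseteq\dots\supseteq\mathcal G_T$. Let $p_t(j)=P(r_t=j)$. For a bounded function $\phi$ of a path, define
\[
(\mathcal E_t\phi)(\omega)=\E_{\xi\sim P}\bigg[\frac{\one\{r_t(\xi)=r_t(\omega)\}}{p_t(r_t(\xi))}\,\phi(\xi_{<t},\omega_{\ge t})\bigg].
\]

\begin{Lemma}\label{lem:splice}
Let $\phi_1,\dots,\phi_T$ satisfy $\sum_t|\phi_t|\le\Gamma$ on every path, and let $W=\sum_t(\mathcal E_t\phi_t)(\omega)$ with $\omega\sim P$. Then
\[
\E W=\sum_t\E\phi_t,\qquad \E e^{\theta(\E W-W)}\le e^{2\theta^2\Gamma^2}\quad\text{for }0\le\theta\le\frac1{2\Gamma}.
\]
\end{Lemma}
\begin{proof}
For almost every $\omega$, the value $(\mathcal E_t\phi)(\omega)$ is the integral of $\phi(\cdot,\omega_{\ge t})$ against the law of $\xi_{<t}$ given $r_t=r_t(\omega)$. By Assumption \ref{ass:regime}, this is also the law of $\xi_{<t}$ given $\mathcal G_t$. Hence $\mathcal E_t\phi=\E[\phi\mid\mathcal G_t]$, which proves the first claim.

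For the second, we use a classical moment argument \citep{garsia}. Let $Y_t=\sum_{j\ge t}\E[\,|\phi_j|\mid\mathcal G_j]$ and $Y_{T+1}=0$. Each $Y_t$ is $\mathcal G_t$-measurable, $Y_t\le Y_1$, and $|W|\le Y_1$. For an integer $p\ge1$,
\[
\E Y_1^p=\sum_t\E\big[Y_t^p-Y_{t+1}^p\big]\le p\sum_t\E\big[Y_t^{p-1}(Y_t-Y_{t+1})\big]=p\sum_t\E\big[Y_t^{p-1}|\phi_t|\big]\le p\Gamma\,\E Y_1^{p-1}.
\]
Thus $\E|W|^p\le p!\,\Gamma^p$. Expanding the exponential gives
\[
\E e^{-\theta W}\le1-\theta\E W+\sum_{p\ge2}(\theta\Gamma)^p\le\exp\big(-\theta\E W+2\theta^2\Gamma^2\big).\qedhere
\]
\end{proof}

\paragraph{Step 1: regret at each history.} Fix a policy $\pi$, and define
\[
\phi^k_t(\omega)=\ip{g_t(\pi^k(\omega);\omega)}{\pi_t^k(\omega_{<t})-\pi_t(\omega_{<t})}-\frac\eta2\|g_t(\pi^k(\omega);\omega)\|^2.
\]
Projection is nonexpansive. As in the analysis of online gradient descent \citep{zinkevich}, for every $t$ and $h$ we have
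\[
\one\{r_t(h)=r_t(\xi^k)\}\,\phi_t^k(h,\xi^k_{\ge t})\le\frac{\|\pi_t^k(h)-\pi_t(h)\|^2-\|\pi_t^{k+1}(h)-\pi_t(h)\|^2}{2\eta}.
\]
The sum of the right side over $k$ is at most $D_t^2/(2\eta)$. Divide by $p_t(r_t(h))$, integrate $h$ against the law of $\xi_{<t}$, and sum over $t$. Since $\E[1/p_t(r_t)]\le s$, we obtain
\begin{equation}\label{eq:regret}
\sum_{k=1}^nW_k\le\frac{sD^2}{2\eta},\qquad\text{where }W_k=\sum_t(\mathcal E_t\phi_t^k)(\xi^k).
\end{equation}

\paragraph{Step 2: the expectation.} Let $\E_k$ denote expectation given $\xi^1,\dots,\xi^{k-1}$. These paths determine the functions $\phi^k_t$. By Lemma \ref{lem:splice} and the subgradient inequality,
\[
\E_kW_k=\sum_t\E_{\omega\sim P}\,\phi_t^k(\omega)\ge R(\pi^k)-R(\pi)-\frac{\eta L^2}2.
\]
The risk $R$ is convex. Combining this with \eqref{eq:regret} gives
\begin{equation}\label{eq:master}
R(\bar\pi)-R(\pi)\le\frac{sD^2}{2\eta n}+\frac{\eta L^2}2+\frac1n\sum_{k=1}^n(\E_kW_k-W_k).
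\end{equation}
The first two terms sum to $LD\sqrt{s/n}$, and the last has mean zero. Taking expectations and then the supremum over $\pi$ proves the first claim.

\paragraph{Step 3: the tail.} Write $\Lambda=\ln(1/\delta)$. If $\Lambda>n/2$, the claimed bound exceeds $2LD$, so assume $\Lambda\le n/2$. By Cauchy--Schwarz and $s\le n$,
\[
\sum_t|\phi_t^k|\le2LD+\frac{\eta L^2}2\le\Gamma:=\frac52LD.
\]
Take $\theta=\Gamma^{-1}\sqrt{\Lambda/(2n)}\le1/(2\Gamma)$. Apply Lemma \ref{lem:splice} conditionally in each round, and then apply Markov's inequality. With probability at least $1-\delta$,
\[
\sum_k(\E_kW_k-W_k)\le2\theta\Gamma^2n+\frac\Lambda\theta=\Gamma\sqrt{8n\Lambda}\le8LD\sqrt{n\Lambda}.
\]
By \eqref{eq:master}, the claimed bound holds with $R(\bar\pi)-R(\pi)$ in place of $\Delta(\bar\pi)$. Finally, take policies whose risks decrease to the infimum. The events on which this bound holds are nested, and each has probability at least $1-\delta$. So does their intersection.\hfill\qed

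\subsection{Proof of Theorem \ref{thm:minimax}}

We use Assouad's method. Suppose that $T\ge2$. Let $X_2=[-D,D]$, let all other $X_t=\{0\}$, and let $f=-Lx_2\xi_2$. Let $\xi_1$ be uniform on $[s]$, and set $r_2=\xi_1$. For $\sigma\in\{\pm1\}^s$ and $\nu=\frac14\sqrt{s/n}$, let $\xi_2\in\{\pm1\}$ have conditional mean $\nu\sigma_{\xi_1}$. All later noise and regimes are constant. Then
\[
\Delta(\pi)=\frac{L\nu}s\sum_{j=1}^s\big(D-\sigma_j\pi_2(j)\big).
\]
If two sign vectors differ in one coordinate, the corresponding laws of $S$ have Kullback--Leibler divergence
\[
\frac ns\,\nu\ln\frac{1+\nu}{1-\nu}\le\frac{4n\nu^2}s=\frac14.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, the output of any learner therefore satisfies $\E[\sigma_j\pi_2(j)]\le D/2$. Its average excess risk is at least $LD\nu/2$, as claimed. For $T=s=1$, omit the first stage.\hfill\qed

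\section{Proofs in Section \ref{sec:control}}

Throughout this section, $\gamma=1-1/\tau$.

\subsection{Proof of Lemma \ref{lem:batch}}

Along the trajectory of a policy, let $(g^z_t,g^x_t)$ be the minimum-norm subgradient of $c$ at time $t$. By the chain rule, $f$ has a subgradient with blocks $g_t=\sum_{j=0}^{\ell-t}G_{t,j}$, where
\[
G_{t,0}=g^x_t,\qquad G_{t,j}=B(\xi_t)^\top A(\xi_{t+1})^\top\cdots A(\xi_{t+j-1})^\top g^z_{t+j}\quad(j\ge1).
\]
The term $G_{t,j}$ depends only on $\xi_{\le t+j}$. Its norm is at most $q_j$, where $q_0=1$ and $q_j=\gamma^{j-1}$ for $j\ge1$. Hence $\|g_t\|\le1+\tau$, and the zero policy has excess risk at most $2\ell\tau$. This proves the lemma when $N<4\tau$.

Otherwise let $K=\lfloor N/(4\tau)\rfloor\ge N/(8\tau)$. Suppose for now that the supply of samples is unlimited. Start from $\pi^1=0$. In round $k\le K$, draw an independent integer $J_k$ with $\Pr(J_k\ge j)=q_j$, and take a new block $\omega$ of $J_k+1$ samples. At every stage $t$ and history $h$, take a projected descent step of size $\eta$ using
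\[
\hat g^k_t(h)=\sum_{j=0}^{\min\{J_k,\,\ell-t\}}\frac{G_{t,j}}{q_j},
\]
where $G_{t,j}$ is computed for $\pi^k$ along $(h,\omega)$. Given the earlier rounds, the mean of $\hat g_t^k(h)$ is $\E[g_t\mid\xi_{<t}=h]$ for the policy $\pi^k$. The variable $J_k$ is geometric, with mean $\tau$ and variance $\tau^2-\tau$. So
\[
\E\|\hat g_t^k(h)\|^2\le\E(J_k+1)^2=2\tau^2+\tau+1\le4\tau^2.
\]
For any policy $\pi$, nonexpansiveness of the projection gives
\[
\sum_{k=1}^K\ip{\hat g_t^k(h)}{\pi_t^k(h)-\pi_t(h)}\le\frac1{2\eta}+\frac\eta2\sum_{k=1}^K\|\hat g_t^k(h)\|^2.
\]
Let $h=\xi_{<t}$ for a fresh path $\xi$, take expectations, and sum over $t$. By convexity, the average of $\pi^1,\dots,\pi^K$ has expected excess risk at most
\[
\ell\Big(\frac1{2\eta K}+2\eta\tau^2\Big)=\frac{2\ell\tau}{\sqrt K}\qquad\text{for }\eta=\frac1{2\tau\sqrt K}.
\]

The total length of the blocks has mean at most $2\tau K$ and variance at most $K\tau^2$. By Chebyshev's inequality, it exceeds $N\ge4\tau K$ with probability at most $1/(4K)$. In that case the learner returns the zero policy. Excess risks are nonnegative, so its expected excess risk is at most
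\[
\frac{2\ell\tau}{\sqrt K}+\frac{\ell\tau}{2K}\le\frac{5\ell\tau}{2\sqrt K}\le\frac{8\ell\tau^{3/2}}{\sqrt N}.
\]
This proves the lemma.\hfill\qed

\subsection{Proof of Theorem \ref{thm:control}}

\paragraph{Upper bound.} If $N\ge T$, apply Lemma \ref{lem:batch} with $\ell=T$. If $N<T$, it suffices to obtain $O(\tau^{3/2}\sqrt T)$ without the prior data.

Play zero for the first $\tau$ steps. This costs at most $2\tau^2$ more than any other policy over those steps. For each $t_0=\tau,2\tau,4\tau,\dots$ below $T$, start an epoch of length $\ell=\min\{t_0,T-t_0\}$ after step $t_0$. Apply Lemma \ref{lem:batch} to the $t_0$ noise values seen so far, for the problem with horizon $\ell$ and initial state zero. Run the resulting policy on the noise of the epoch, which is independent of those values.

Under every policy, $\|z_t\|\le2\tau$. Resetting the state to zero at the start of an epoch, while keeping the actions and the noise, therefore changes the cost of the epoch by at most $2\tau\sum_{j\ge0}\gamma^j=2\tau^2$. Let $R_\ell^*$ be the optimal risk for horizon $\ell$ from state zero. Our expected cost in the epoch is at most $R^*_\ell+8\tau^{3/2}\sqrt{t_0}+2\tau^2$. Given the past, any competing controller acts in the epoch as a policy of the epoch's noise. Its expected cost there is thus at least $R^*_\ell-2\tau^2$. Since $t_0\ge\tau$, the difference is at most $12\tau^{3/2}\sqrt{t_0}$. Summing over the epochs gives
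\[
\E\Delta\le2\tau^2+\frac{12\tau^{3/2}\sqrt T}{1-2^{-1/2}}\le43\,\tau^{3/2}\sqrt T.
\]

\paragraph{Lower bound.} Let $q=1-1/(2\tau)$ and $\nu=1/(8\sqrt{\tau(N+T)})\le1/(8\tau)$. For an unknown sign $\sigma$, let $\xi_t\in\{0,1\}$ have mean $q+\sigma\nu$. Take $x_t\in[-1,1]$, $e=0$, and
\[
A(\xi)=\gamma\begin{pmatrix}\xi&0\\0&q\end{pmatrix},\qquad B=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad c(z,x;\xi)=\frac{z(1)-z(2)}{\sqrt2}.
\]
Assumption \ref{ass:control} holds. The action $x_t$ is independent of the later noise, so
\[
R(\pi)=\sum_{t=1}^Tk_t\,\E x_t,\qquad k_t=\frac12\sum_{j=0}^{T-t-1}\gamma^j\big((q+\sigma\nu)^j-q^j\big).
\]
Each summand of $k_t$ is zero or has sign $\sigma$. Therefore $\Delta(\pi)=\sum_t|k_t|(1+\sigma\E x_t)$, and every term of this sum is nonnegative. We have $q-\nu\ge\gamma$ and $\gamma^{\tau-1}\ge1/3$. By the mean value theorem, for $t\le T-\tau$ and both signs,
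\[
|k_t|\ge\frac12\sum_{j=1}^{\tau-1}\gamma^j\,j\nu\gamma^{j-1}\ge\frac{\nu\tau^2}{72}.
\]

The two Bernoulli laws have variance at least $1/(4\tau)$, and their means differ by $2\nu$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $16\tau\nu^2=1/(4(N+T))$. Each $x_t$ depends on at most $N+T$ draws and on the learner's own randomness. By Pinsker's inequality, the average of $1+\sigma\E x_t$ over the two signs is at least $1/2$. There are at least $T/2$ stages with $t\le T-\tau$. For one of the two signs, we conclude that
\[
\E\Delta\ge\frac T2\cdot\frac{\nu\tau^2}{72}\cdot\frac12=\frac{\tau^{3/2}\,T}{2304\sqrt{N+T}}.
\]
This matches the upper bound.\hfill\qed

\end{document}
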